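\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Dsh}{\Delta_{\mathrm{sh}}}

\begin{document}

\title{Shellable complexes can have superpolynomial diameter almost up to the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $\Dsh(d,n)$ be the largest diameter of a shellable simplicial complex with facets of size $d$ and at most $n$ vertices.
It bounds the diameter of polyhedra from above, and it is polynomial in $n$ once $n$ is exponential in $d$.
We prove that, for every $k$ and $\epsilon>0$ and all large $d$, one has $\Dsh(d,n)\ge n^k$ throughout the range $2d\le n\le 2^{d^{1-\epsilon}}$.
Thus the polynomial Hirsch conjecture fails for shellable complexes, and hence for Cohen--Macaulay complexes.
For these classes, tail--polynomial bounds require almost exponentially many vertices.
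\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{complex} is a nonempty family of subsets of a finite vertex set that is closed under taking subsets.
Suppose that all its maximal members, the \emph{facets}, have $d$ elements.
Two facets are adjacent if they share $d-1$ elements, and the \emph{diameter} of the complex is the diameter of the resulting graph.
The complex is \emph{shellable} if its facets can be ordered as $G_1,G_2,\dots$ so that, for each $i$, the subsets of $G_i$ lying in no earlier facet form an interval
\[ [R_i,G_i]=\{A: R_i\subseteq A\subseteq G_i\}. \]
We write $\Dsh(d,n)$ for the largest diameter of a shellable complex with facets of size $d$ and at most $n$ vertices.

The largest diameter $\Delta(d,n)$ of a $d$-dimensional polyhedron with $n$ facets is attained by a simple polyhedron.
The dual complex of such a polyhedron is shellable, as one sees by sorting the vertices with a generic linear function that is bounded below, cf.~\cite{BrMa71}.
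Hence $\Delta(d,n)\le\Dsh(d,n)$.
The Hirsch bound $n-d$ fails even for polytopes~\cite{Sa12}, and the polynomial Hirsch conjecture asks for any polynomial bound.
The general bound of Kalai and Kleitman~\cite{KaKl92}, refined in \cite{To14,LiGeYe26}, is quasi-polynomial.

Polynomial bounds do hold in the \emph{tail}, where $n$ is large compared with $d$.
This follows from Larman's bound~\cite{La70}, and was studied by Gallagher and Kim~\cite{GaKi16}.
Mizuno and Sukegawa gave the following form.

\begin{thm}[Mizuno and Sukegawa~\cite{MiSu16}]\label{thm:MS}
If $\alpha,k>1$ and $1/\alpha+1/2^{k-1}\le1$, then $\Delta(d,n)\le\alpha^{d-3}(n-d)^k$ for $n\ge d\ge3$.
\end{thm}\noindent
All these bounds become polynomial only when $n$ is exponential in $d$, and one would like the tail to begin much earlier.
Their proofs use little more than \emph{normality}: the facets containing any given set induce a connected graph~\cite{EHRR10,Sa13}.
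Shellability is a natural stronger hypothesis, because it implies the Cohen--Macaulay property and so controls the homology of every link.
In this paper, we show that it does not yield a polynomial bound, and that it can hardly move the beginning of the tail.

\section{Main results}

Our main result is the following lower bound.

\begin{thm}\label{thm:main}
For every $k\ge1$ and $\epsilon>0$, there is $d_0$ such that
\[ \Dsh(d,n)\ge n^k \qquad\text{for } d\ge d_0 \text{ and } 2d\le n\le 2^{d^{1-\epsilon}}. \]
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}
\end{thm}\noindent
The closest earlier construction is due to Eisenbrand, H\"ahnle, Razborov and Rothvo{\ss}~\cite{EHRR10}.
They obtained an almost quadratic lower bound for connected layer families, which are more general than normal complexes.
Benedetti and Menara~\cite{BeMe26} record the polynomial Hirsch conjecture as open for all normal complexes.
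Exponential diameters are known without normality~\cite{Sa13}.
In the other direction, normal flag complexes satisfy the Hirsch bound~\cite{AdBe14}, and Provan and Billera~\cite{PrBi80} proved polynomial bounds for $\ell$-decomposable complexes with $\ell$ fixed.
Shellability is the case $\ell=d-1$ of their hierarchy.
Logarithms below are to base $2$.

\begin{cor}\label{cor:main}
The following statements hold.
\begin{itemize}
\item[\rm{a)}] $\Dsh(d,2d)$ grows faster than every polynomial in $d$.
\item[\rm{b)}] For $k>1$, let $n_k(d)\ge 2d$ be least such that $\Dsh(d,n)\le n^k$ for all $n\ge n_k(d)$. Then $\log n_k(d)=d^{1+o(1)}$.
\item[\rm{c)}] For $\alpha,k$ as in Theorem~\ref{thm:MS}, we have $\Dsh(d,n)\le\alpha^{d-1}n^k$. No bound of the form $2^{d^{1-\epsilon}}n^k$ with $\epsilon>0$ is valid, however large $k$ is.
\end{itemize}
\begin{proof}
Part a) is the case $n=2d$ of Theorem~\ref{thm:main}.
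Parts b) and c) are proved in Section~\ref{sec:tail}.
\end{proof}
\end{cor}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We build long sequences of layers in which membership can be decided without looking at many of the vertices.
Lemma~\ref{lem:shell} turns such a sequence into a shellable complex.
Lemmas~\ref{lem:repeat} and~\ref{lem:seed} produce sequences that are long in terms of densities, but have far too many vertices.
The product in Lemma~\ref{lem:product} is then used twice: first to remove this defect, and then to make the dimension small.

Condition (C) below is that of connected layer families~\cite{EHRR10}.
The two sides with opposite levels in Lemma~\ref{lem:repeat} are modelled on the examples in \cite{EHRR10} and on those of H\"ahnle and the Polymath~3 project, see \cite[Section~3]{Sa13}.
The use of decision trees to control the topology of a complex goes back to Kahn, Saks and Sturtevant~\cite{KaSaSt84}, see also~\cite{Jo05}.

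\subsection{Systems and tests}

Fix an integer $j\ge1$.
A \emph{marked set} on a finite set $V$ is a map $F:V\to\{0,1,2\}$.
Vertices with values $0$, $1$ and $2$ are \emph{absent}, \emph{marked} and \emph{plain}, respectively.
Marked and plain vertices are \emph{present}, and they form the \emph{support}.
We identify a subset of $V$ with the marked set in which its elements are plain and all other vertices are absent.

A \emph{layer} is a nonempty family of marked sets that is closed downward in the pointwise order and satisfies
\begin{itemize}
\item[(M)] if a member has at most $j$ marked vertices, then its support is a member.
\end{itemize}
The subsets of $V$ belonging to a layer are its \emph{faces}.
A \emph{test} for a layer is a deterministic algorithm that decides whether an unknown marked set belongs to the layer.
It is told the plain vertices in advance, and it may ask about the other vertices one at a time.
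A run \emph{spares} a vertex if the vertex is plain or is never asked about.

A \emph{system} is a sequence $\Sigma=(\Sigma_1,\dots,\Sigma_T)$ of layers on $V$, each equipped with a test, such that
\begin{itemize}
\item[(C)] a common face of $\Sigma_s$ and $\Sigma_u$ is a face of $\Sigma_t$ whenever $s<t<u$.
\end{itemize}
A face is \emph{persistent} if it is empty or belongs to two layers.
The \emph{density} of a subset is its size divided by that of the ambient set.
A system has \emph{type} $(\rho,\sigma,\theta)$ if its faces have density at most $\rho$, each accepting run spares a set of density at least $\sigma$, and its persistent faces have density at most $\theta$.

Condition (C) says nothing about members with more than $j$ marks.
We use this freedom to obtain economical tests.
In Lemma~\ref{lem:shell}, the marked vertices become the points of a codeword attached to the layer, and more than $j$ such points identify the layer.

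We also need two standard facts.
\begin{itemize}
\item[(F1)] For a nonempty finite set $V$ and $h\ge1$, there are a set $W$ of size $|V|^{1+\lceil\log h\rceil}$ and maps $\pi_1,\dots,\pi_h:W\to V$ that are uniformly distributed and pairwise independent.
Indeed, view $V$ as a cyclic group and take $\pi_i(x)=x_0+\sum_{l\in S_i}x_l$ for distinct sets $S_i\subseteq\{1,\dots,\lceil\log h\rceil\}$.
\item[(F2)] For every $s$, there is a tournament on a finite number $w(s)$ of labels in which, for any set of at most $s$ labels, some label is beaten by all of them (Erd\H{o}s~\cite{Er63}).
\end{itemize}

\subsection{From systems to shellable complexes}

\begin{lem}\label{lem:shell}
Let $K\ge1$, $n\ge2$ and $\lambda\ge0$ be integers, and let $j=13K+6$.
Suppose that a system has at most $n$ vertices and $T\le n^K$ layers, that its persistent faces have at most $\lambda$ vertices, and that each accepting run spares at least $4\lambda+4$ vertices.
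Then $\Dsh(2\lambda+2,2n^3)\ge T-1$.
\end{lem}

\begin{proof}
Put $D=2\lambda+2$, $a=2K+1$ and $b=K+5a$, so that $j=a+b$.

\emph{Codewords.}
Let $Y$ be a set of size $n^2$, and identify partial functions from $V$ to $Y$ with their graphs.
There are functions $g_1,\dots,g_T:V\to Y$, called codewords, such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] two codewords share fewer than $a$ points, and
\item[-] for each partial function $P$, at most $|P|/a$ codewords share $b$ or more points with $P$.
\end{itemize}
For independent random functions, the first property fails with probability at most $\binom T2n^{-a}\le1/4$.
The second fails with probability at most
\[ \sum_{p\ge1}n^{3p}\,(Tn^{-b})^{\lfloor p/a\rfloor+1}\le\sum_{p\ge1}n^{-2p}\le\frac13 . \]

Let $\Gamma_t$ be the complex of all partial functions $A$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] $|A\cap g_u|\le j$ for all $u\ne t$, and
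\item[(2)] the domain of $A$, marked where $A$ agrees with $g_t$ and plain elsewhere, belongs to $\Sigma_t$.
\end{itemize}
Suppose that $A\in\Gamma_s\cap\Gamma_u$ with $s<u$.
Then $A$ has at most $j$ points on every codeword.
By (M), its domain is a face of $\Sigma_s$ and of $\Sigma_u$.
By (C) and downward closure,
\begin{equation}\label{eq:convex}
|A|\le\lambda\quad\text{and}\quad A\in\Gamma_t\ \text{ for } s\le t\le u .
\end{equation}

\emph{Filtrations.}
A \emph{filtration} of a complex is an ordered partition into intervals $[R,G]$ with $|G|\ge D$ whose initial unions are complexes.
To find one for $\Gamma_t$, decide whether an unknown set $A\subseteq V\times Y$ belongs to $\Gamma_t$ as follows.
Ask about all points outside $g_t$, which reveals $P=A\setminus g_t$, and reject unless $P$ is a partial function.
Next ask about the points of $g_t$ over the domain of $P$, and reject if one of them is in $A$.
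Then ask about the points that $g_t$ shares with another codeword $g_u$ satisfying $|P\cap g_u|\ge b$.
There are at most $|P|$ of these.
Condition (1) is now decided, since each remaining codeword $g_u\ne g_t$ meets $A$ in fewer than $a+b$ points.
Finally, decide (2) with the test for $\Sigma_t$.

The sets producing a given accepting run form an interval $[R,G]$, where $G$ consists of the points not found to be outside $A$.
Here
\[ |G|\ge\max\{|P|,\,4\lambda+4-|P|\}\ge D. \]
Order the runs lexicographically by their answers, with ``no'' before ``yes''.
A subset of $A$ never produces a later run than $A$, so this is a filtration.

\emph{Two copies.}
On two disjoint copies of $V\times Y$, put
\[ \Gamma_{s,t}=\{A\sqcup B: A\in\Gamma_s,\ B\in\Gamma_t\}. \]
Let $\Gamma$ be the union of $\Gamma_{1,1},\Gamma_{2,1},\Gamma_{2,2},\Gamma_{3,2},\dots,\Gamma_{T,T}$.
By \eqref{eq:convex}, the sets added in a step from $(s,t)$ to $(s+1,t)$ are exactly the sets $A\sqcup B$ with $A\in\Gamma_{s+1}\setminus\Gamma_s$ and $B\in\Gamma_t$.
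List these $A$ by increasing size.
For each of them, list the intervals $[A\sqcup R,A\sqcup G]$ in the order of the filtration of $\Gamma_t$.
Treat the steps in $t$ symmetrically, and treat $\Gamma_{1,1}$ in the same way using all $A\in\Gamma_1$.
The result is a filtration of $\Gamma$.

As long as an interval has $|G|>D$ and $R\ne G$, choose $v\in G\setminus R$ and replace it by $[R,G\setminus\{v\}]$ followed by $[R\cup\{v\},G]$.
Then discard the remaining intervals with $|G|>D$, each of which consists of one set.
What is left is a shelling of the complex of all members of $\Gamma$ of size at most $D$.

If facets in $\Gamma_{s,t}$ and $\Gamma_{s',t'}$ are equal or adjacent, they share more than $\lambda$ points in one of the copies.
By \eqref{eq:convex}, $s=s'$ or $t=t'$, so $s+t$ and $s'+t'$ differ by at most one.
Facets in $\Gamma_{1,1}$ and $\Gamma_{T,T}$ are therefore at distance at least $T-1$.
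\end{proof}

\subsection{Repeating a system}

The next lemma runs through the product of two systems $m$ times.
The spared density loses only a constant factor, independent of $m$.

\begin{lem}\label{lem:repeat}
Let $\Sigma$ and $\Sigma'$ be systems on $V$ and $V'$, with $T$ and $T'$ layers and of types $(\rho,\sigma,\theta)$ and $(\rho',\sigma',\theta')$.
Suppose that $\theta\le\sigma/4$.
Let $m$ be an integer with $1\le m\le1/(4\rho)$, and put $w=w(j)$.
Then there is a system with $mTT'$ layers, $2w|V|^m|V'|^{1+\lceil\log(mT)\rceil}$ vertices, and type
\[ \left(\rho\rho'+m\rho\rho'^2,\ \ \frac{\sigma\sigma'}{8w},\ \ \rho\theta'+m\rho\rho'^2\right). \]
\end{lem}

\begin{proof}
For $0\le a\le m$, an \emph{$a$-cube} in $V^m$ is obtained by fixing all coordinates after the $a$-th.
A set $S\subseteq V^m$ is \emph{$a$-light} if its density in every $a$-cube is at most $a\rho$.
For $a<m$, let $U_a(S)\subseteq V$ be the set of values taken by coordinate $a+1$ on the $a$-cubes where this bound fails.
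Averaging over that coordinate shows that
\begin{equation}\label{eq:light}
\text{if $U_a(S)$ has density at most $\rho$, then $S$ is $a'$-light for all $a'>a$.}
\end{equation}
In particular, an $a$-light set is $a'$-light for all $a'\ge a$.

\emph{Vertices.}
Take two \emph{sides} $A$ and $B$, each consisting of $w$ \emph{classes} labelled by the tournament in (F2).
Of two classes on opposite sides, one beats the other according to their labels, with ties broken arbitrarily.
The layers are indexed lexicographically by triples $(p,s,t)$ with $0\le p<m$, $1\le s\le T$ and $1\le t\le T'$.
We call $p$ the \emph{phase}.
Take maps $\pi_{p,s}:W\to V'$ from (F1).
The vertices of each class are a copy of $V^m\times W$, and the sets $\{\omega\}\times W$ are its \emph{columns}.
We identify a set of columns in a class with a subset of $V^m$.
Given a marked set $F$, a column is \emph{occupied} if it has a present vertex.
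It is \emph{thick} if its present vertices have density greater than $\rho'^2$.

\emph{Layers.}
Fix $(p,s,t)$.
The \emph{level} of a class is $a=m-1-p$ on side $A$ and $a=p$ on side $B$.
Its \emph{row} $v\in V$ consists of the columns with $\omega_{a+1}=v$.
This row is \emph{active} if it has a thick column or if $v\in U_a(S)$, where $S$ is the set of occupied columns of the class.
A class is active if it has an active row.
The \emph{pattern} of a class is the marked set on $V$ whose value at $v$ is $2$ if row $v$ is active for the plain part of $F$, is $1$ if it is active for $F$ but not for the plain part, and is $0$ otherwise.

The \emph{trace} of a column is the marked set on $V'$ whose value at $v'$ is the maximum of $F$ on $\pi_{p,s}^{-1}(v')$ in that column.
The column is \emph{live} if its trace belongs to $\Sigma'_t$.
A column that is not live is \emph{dead} if the support of its trace is a face of no $\Sigma'_u$ with $u\ge t$, and \emph{unborn} if it is a face of no $\Sigma'_u$ with $u\le t$.
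By (C), every column that is not live is dead or unborn.

A class is \emph{valid} if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] its pattern belongs to $\Sigma_s$,
\item[-] all its thick columns are live, and
\item[-] $U_a(\text{dead columns})$ and $U_a(\text{unborn columns})$ each have density at most $\theta$.
\end{itemize}
An inactive class is always valid.
A side is valid if all its classes are valid.
A side is \emph{passive} if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] it has no thick column,
\item[-] the set of occupied columns of each of its classes is $(a+1)$-light, and
\item[-] it has at most $j$ active classes, and each of them beats every active class of the other side.
\end{itemize}
We put $F$ in layer $(p,s,t)$ if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] each side that has a class active for the plain part of $F$ has at most $j$ active classes, and
\item[(2)] one side is valid, and the other is valid or passive.
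\end{itemize}
These conditions survive when $F$ is lowered.
Suppose that $F$ has at most $j$ marks.
Then so do its patterns and traces, and (1) implies that each side has at most $j$ active classes.
Passing to the support therefore preserves (1), liveness, validity and passivity.
This proves (M).

\emph{Faces.}
Let $F$ be a face.
By \eqref{eq:light} and (2), the set of occupied columns in every class is $(a+1)$-light, and so has density at most $m\rho$.
The thick columns are live and lie in active rows of valid classes.
Hence $F$ has density at most $\rho\rho'+m\rho\rho'^2$.

By pairwise independence, a thick column of $F$ cannot be live for two different pairs $(p,s)$.
So if $F$ lies in two layers and has a thick column, the two layers have the same $(p,s)$, and the traces of all thick columns are persistent in $\Sigma'$.
Persistent faces therefore have density at most $\rho\theta'+m\rho\rho'^2$.

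\emph{Condition} (C).
Fix a set $F$ without marks and a phase $p$.
We claim that the pairs $(s,t)$ at which a given class is valid form an interval.
Suppose that it is valid at $(s,t)<(s',t')$.
If $s=s'$, its thick columns are live in between.
Moreover, a column dead at an intermediate time is dead at $t'$, and one unborn at an intermediate time is unborn at $t$.
If $s<s'$, there is no thick column, and the pattern $U_a(S)$ is a persistent face of $\Sigma$ lying in all layers from $s$ to $s'$.
Its density is at most $\theta$, and dead and unborn columns belong to $S$.
In both cases the claim follows.

Let $I_A$ and $I_B$ be the intervals on which the two sides are valid.
Passivity and (1) do not depend on $(s,t)$.
If both sides are passive, one of them has no active class, because two classes cannot beat each other.
Then (2) holds throughout the phase.
Otherwise, (2) holds exactly on one of $I_A$, $I_B$ and $I_A\cap I_B$.
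This proves (C) within a phase.

Now let $F$ be a face in phases $p<p'$, so that it has no thick column, and let $p\le p''\le p'$.
The occupied sets are $(p+1)$-light on side $B$ and $(m-p')$-light on side $A$.
In phase $p''$, side $B$ therefore has no active class unless $p''=p$, and side $A$ has none unless $p''=p'$.
So one side is inactive and hence valid, while the other has at most $j$ active classes and is passive.
Thus $F$ lies in every layer of phase $p''$.

\emph{Tests.}
First determine the validity of each class as follows.
Run the test for $\Sigma_s$ on the pattern, answering a question about $v$ by asking about all of row $v$.
If it accepts, run the test for $\Sigma'_t$ on the trace of each column in each spared row, answering a question about $v'$ by asking about its fiber.
Whenever a column is found not to be live, ask about all of it.
Validity is now decided.
If the class is valid, the spared rows outside the two sets $U_a$ in the definition of validity have density at least $\sigma-2\theta\ge\sigma/2$.
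In each such row, the live columns have density at least $1-2a\rho\ge1/2$.
So we have spared a set of density at least $\sigma\sigma'/4$ in the class.

It remains to finish so that, on acceptance, some valid class receives no further question.
Reject if neither side is valid.
Otherwise, say that $A$ is valid, and ask about all of $B$.
If $B$ is valid, let $J$ be the set of all classes of $A$.
If not, reject when $B$ has more than $j$ active classes, and otherwise let $J$ be the set of classes of $A$ beaten by all of them.
By (F2), $J$ is nonempty.
Ask about everything in the classes of $A$ outside $J$.
This decides (2), and if (2) holds then those classes are inactive.

Only condition (1) on side $A$ is still undecided.
If no class of $A$ is active for the plain part, it holds without further questions.
Otherwise, choose such a class, which lies in $J$, and ask about everything in the other classes.
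This decides (1).
In both cases a class in $J$ is left alone, and the spared density is at least $\sigma\sigma'/(8w)$.
\end{proof}

From now on, implied constants may depend on $j$ and on the other parameters that are held fixed.

\begin{lem}\label{lem:seed}
Fix an integer $R\ge1$.
For all large integers $N$, with $M=N^{2^R}$, there is a system with $M^{R/2}$ layers and $2^{O(M)}$ vertices whose type satisfies $\sigma=\Omega(M^{-8})$ and $\theta=O(M^{-14})$.
\end{lem}

\begin{proof}
Let $E_n$ be the one-layer system on $n$ vertices consisting of the marked sets supported in one fixed vertex.
It has type $(1/n,1/n,0)$.
Put $M_i=N^{2^i}$ and $\Sigma^0=E_{N^2}$.
Obtain $\Sigma^{i+1}$ by applying Lemma~\ref{lem:repeat} to two copies of $\Sigma^i$ with $m=M_i$.
By induction on $i\le R$, the hypotheses of that lemma hold for large $N$, and $\Sigma^i$ has $M_i^{i/2}$ layers, $2^{O(M_i)}$ vertices, and type
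\[ \bigl(O(M_i^{-2}),\ \Omega(M_i^{-2}),\ O(M_i^{-2}/N)\bigr). \]
Finally, apply Lemma~\ref{lem:repeat} with $\Sigma=\Sigma^R$, $\Sigma'=E_{M^6}$ and $m=1$.
\end{proof}

\subsection{A product with few vertices}

Our second product takes the following data.
Let $\Sigma$ and $\Sigma'$ be systems on $V$ and $V'$, with $T$ and $T'$ layers.
Let $q$ be a prime and $e\ge1$ an integer with $T\le q^e$.
A finite set of \emph{sites} is partitioned into \emph{cells} of size at most $q$.
Each cell $c$ has a list $V_c\subseteq V$, and each site $z$ has a list $V'_z\subseteq V'$.
We assume that every persistent face of $\Sigma$ meets the lists of at most $\phi$ cells.
Put $r=je$ and $w'=w(2r(r+1))$.

\begin{lem}\label{lem:product}
There is a system with $TT'$ layers, having $qw'|V_c||V'_z|$ vertices at each site $z\in c$, with the following properties.
\begin{itemize}
\item[\rm{a)}] Each face has at most $j$ vertices at each site.
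\item[\rm{b)}] For each persistent face $F$, there is a persistent face $F'$ of $\Sigma'$ such that, in each cell, at most $2r$ of the sites used by $F$ have lists disjoint from $F'$.
\item[\rm{c)}] For each accepting run, there are at most $\phi$ exceptional cells, and spared sets $G$ and $G'$ of accepting runs for $\Sigma$ and $\Sigma'$, with the following property.
A vertex is spared at every site $z$ in a non-exceptional cell $c$ for which $V_c$ meets $G$ and $V'_z$ meets $G'$.
\end{itemize}
\end{lem}

\begin{proof}
The vertices at $z\in c$ are the tuples $(z,v,v',y,b)$, where $v\in V_c$, $v'\in V'_z$, $y\in\mathbb F_q$, and $b$ is one of the $w'$ labels from (F2).
Of two vertices in the same cell, one beats the other according to their labels, with ties broken arbitrarily.
The \emph{core} of a marked set $F$ consists of the present vertices that are beaten by at least $r$ present vertices of their cell.
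Counting edges shows that any tournament has at most $2r$ vertices that are beaten fewer than $r$ times.
In particular, each cell has at most $2r$ present vertices outside the core.

Let $F^{\rm out}(v)$ be the maximum of $F$ over all vertices with entry $v$.
Let $F^{\rm in}(v')$ be its maximum over the core vertices with entry $v'$.
Empty maxima are $0$.

\emph{Layers.}
Identify the sites of each cell with distinct elements of $\mathbb F_q$, and choose distinct polynomials $f_1,\dots,f_T$ over $\mathbb F_q$ of degree less than $e$.
A vertex is \emph{foreign} to $s$ if $y\ne f_s(z)$.
A cell is \emph{exceptional} for $s$ if it has a present foreign vertex.
The layers are indexed lexicographically by pairs $(s,t)$, and $F$ belongs to layer $(s,t)$ if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] each site with a plain vertex has at most $j$ present vertices,
\item[(2)] at most $\phi$ cells are exceptional for $s$, and each of them has at most $r$ present vertices, and
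\item[(3)] $F^{\rm out}\in\Sigma_s$ and $F^{\rm in}\in\Sigma'_t$.
\end{itemize}
The core is an increasing function of the support, so the layer is closed downward.
If $F$ has at most $j$ marks, then so do $F^{\rm out}$ and $F^{\rm in}$, and every site has at most $j$ present vertices.
This gives (M) and a).

Let $F$ be a face of layers $(s,t)<(s',t')$.
If $s=s'$, then (C) and b) follow with $F'=F^{\rm in}$.
Suppose that $s<s'$.
In a cell exceptional for neither index, $F$ uses only roots of $f_s-f_{s'}$ as sites.
By a) and (2), every cell therefore has at most $r$ present vertices, and the core is empty.
Also, $F^{\rm out}$ is persistent, so $F$ uses at most $\phi$ cells.
Thus $F$ lies in every layer $(s'',t'')$ with $s\le s''\le s'$, and b) holds with $F'=\emptyset$.

\emph{Tests.}
Ask about all foreign vertices, then about all vertices in exceptional cells and at sites with a plain vertex.
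This decides (1) and (2).
Next run the test for $\Sigma_s$ on $F^{\rm out}$, answering a question about $v$ by asking about all vertices with entry $v$.

To handle $F^{\rm in}$, call a vertex \emph{known} if it is plain or has been found to be marked.
To \emph{examine} a vertex is to ask about all vertices of its cell that beat it.
In a \emph{round} in a cell, we examine all its known, unexamined vertices that are beaten by fewer than $r$ known vertices at the start of the round.
To \emph{settle} a cell is to perform rounds until no such vertex is left.
In a settled cell, we know which of the known vertices lie in the core.

Settle all cells, which determines the plain vertices of $F^{\rm in}$.
Now run the test for $\Sigma'_t$ on $F^{\rm in}$.
To answer a question about $v'$, ask about all vertices with entry $v'$ and settle all cells again.
This completes the test.

Number the nonempty rounds in one cell consecutively over the whole run.
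Each examines at most $2r$ vertices.
A vertex examined in round $i\ge3$ was not known at the start of round $i-1$, for otherwise it would have been examined by the end of that round.
So it was not asked about in rounds $1,\dots,i-2$, and it is beaten by every vertex examined in those rounds.
Hence $i-2<r$, and at most $2r(r+1)$ vertices of the cell are ever examined.
By (F2), some label $b$ is beaten by all their labels.
Settling never asks about a vertex of the cell with label $b$.

Let $G$ and $G'$ be the sets spared by the two subordinate runs.
Consider a site $z$ in a non-exceptional cell $c$, with $v\in V_c\cap G$ and $v'\in V'_z\cap G'$.
Either $z$ has a plain vertex, or $(z,v,v',f_s(z),b)$ is never asked about.
This proves c).
\end{proof}

In both applications, the vertices of the current system are partitioned into \emph{colors}.
The \emph{free system} on a set has one layer, consisting of all marked sets, and a test that asks nothing.
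Each of its vertices is a color by itself.

\begin{lem}\label{lem:super}
Fix an integer $K'\ge1$.
For all large real $x$, there is a system with at most $x$ vertices and at least $x^{K'}$ layers in which each accepting run spares more vertices than any persistent face contains.
\end{lem}

\begin{proof}
Take $\Sigma$ on $V$ from Lemma~\ref{lem:seed} with $R=72K'$.
Put $h=M^{11}$, and take $\pi_1,\dots,\pi_h:W\to V$ from (F1), so that $\log|W|=O(M\log M)$.
Choose a prime $q\in[M^3,2M^3]$ and put $e=R$.
Then $r$ and $w'$ do not depend on $M$.

Start with the free system on $W$.
Apply Lemma~\ref{lem:product} repeatedly, always with the same $\Sigma$ and with the current system as $\Sigma'$.
Take one cell for each color.
It has $q$ sites, each having that color as its list, and these sites become the new colors.
Thus each color descends from a point $u\in W$, and all points have equally many descendants.
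Give the corresponding cell the list $\{\pi_1(u),\dots,\pi_h(u)\}$.

A persistent face of $\Sigma$ meets at most a fraction $h\theta=O(M^{-3})$ of these lists, and we choose $\phi$ accordingly.
By pairwise independence and Chebyshev's inequality, a set of density at least $\sigma$ misses at most a fraction $1/(h\sigma)=O(M^{-3})$ of them.

Suppose that each persistent face of the current system meets at most a fraction $\gamma$ of the colors, and that the spared set of each accepting run misses at most a fraction $\gamma$.
By Lemma~\ref{lem:product}~b) and~c), the same is true of the next system with $\gamma$ replaced by
\[ \gamma+\frac{2r}{q}+h\theta+\frac1{h\sigma}=\gamma+O(M^{-3}). \]
Initially $\gamma=0$, so after $M^2$ steps we have $\gamma=O(1/M)$.
For large $M$ this gives $j\gamma<1-\gamma$.
By Lemma~\ref{lem:product}~a), each accepting run then spares more vertices than any persistent face contains.

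Each step multiplies the number of vertices by at most $q^2hw'=O(M^{17})$.
The final system therefore has at most $M^{18M^2}$ vertices, and it has $M^{36K'M^2}$ layers.
Given a large $x$, choose $N$ maximal with $M^{18M^2}\le x$.
Then $x\le M^{36M^2}$, and the lemma follows.
\end{proof}

\subsection{Completing the proof}

We may assume that $k$ is an integer and that $\epsilon<1$.
Put $K=20k$ and $j=13K+6$.
Given a large $d$ and $2d\le n\le2^{d^{1-\epsilon}}$, let
\[ x=\min\{d,\lfloor n^{1/10}\rfloor\}, \]
and let $L\ge1$ be the largest integer with $x^{10L}\le n$.
Then $n<x^{20L}$.
Also $L\le x^{1-\epsilon}$: if $x=d$ this follows from $L\le\log n$, and otherwise $L=1$.

Apply Lemma~\ref{lem:super} with $K'=\lceil3K/\epsilon\rceil$ and discard surplus layers.
We obtain a system $\Sigma$ with exactly $x^K$ layers on a set $V$ with $|V|\le x^{\epsilon/3}$.
If $\phi$ is the largest size of its persistent faces, then each accepting run spares more than $\phi$ vertices.
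Choose a prime $q\in[x,2x]$ and put $e=K$.

Start with the free system on $x$ vertices, and apply Lemma~\ref{lem:product} $L$ times, with this $\Sigma$ and with the current system as $\Sigma'$.
This time there is one cell for each $v\in V$, with list $\{v\}$.
It has one site for each of the $x$ colors, with that color as its list.
A new vertex inherits the color of its entry $v'$, so the number of colors stays $x$.

The spared set of each accepting run meets every color.
This follows inductively from Lemma~\ref{lem:product}~c), since the inequality $|G|>\phi$ provides a non-exceptional cell whose list meets $G$.
By Lemma~\ref{lem:product}~b), a persistent face of the final system meets at most $2r|V|L$ colors.
By Lemma~\ref{lem:product}~a), its size is at most
\[ 2jr|V|^2L=O(x^{1-\epsilon/3}), \]
which is at most $\lambda=\lfloor x/4\rfloor-1$ for large $x$.
Each step multiplies the number of vertices by $qw'|V|\le x^2$.
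So the final system has at most $x^{3L}$ vertices and exactly $x^{KL}$ layers.

Lemma~\ref{lem:shell} now gives a shellable complex with facets of size $2\lambda+2\le d$, with at most $2x^{9L}\le n/2$ vertices, and with diameter at least
\[ x^{20kL}-1\ge n^k. \]
Adding one new vertex to all facets preserves shellability and the diameter.
After doing so at most $d\le n/2$ times, the facets have size $d$ and there are at most $n$ vertices.
This proves Theorem~\ref{thm:main}.
\qed

\section{Comparison with Theorem~\ref{thm:MS} and the beginning of the tail}\label{sec:tail}

We complete the proof of Corollary~\ref{cor:main}.
Shellable complexes are normal.
By \cite[Section~3]{Sa13}, the diameter of a normal complex with facets of size $d$ and $n$ vertices is less than a function $f(d,n)$ that satisfies $f(1,n)=n$, $f(d,1)=1$, and the Kalai--Kleitman inequality
\[ f(d,n)\le f(d-1,n)+2f\left(d,\left\lfloor\frac n2\right\rfloor\right)\qquad\text{for } d,n\ge2. \]
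Let $\alpha$ and $k$ be as in Theorem~\ref{thm:MS}.
The induction of Mizuno and Sukegawa then gives
\[ f(d,n)\le\alpha^{d-1}n^k\left[\frac1\alpha+\frac1{2^{k-1}}\right]\le\alpha^{d-1}n^k, \]
which is the first assertion of c).
For the second, we may assume that $\epsilon<1$.
Apply Theorem~\ref{thm:main} with exponent $k+2$ and $n=\lfloor2^{d^{1-\epsilon}}\rfloor$.
For large $d$, we get $\Dsh(d,n)\ge n^{k+2}>2^{d^{1-\epsilon}}n^k$.

For b), apply the upper bound with exponent $(k+1)/2$ and a sufficiently large $\alpha$.
It gives $\Dsh(d,n)\le n^k$ whenever $n\ge\alpha^{2(d-1)/(k-1)}$, so $\log n_k(d)=O(d)$.
On the other hand, Theorem~\ref{thm:main} with exponent $k+1$ gives $\log n_k(d)\ge d^{1-\epsilon}$ for each $\epsilon>0$ and all large $d$.

\section{Concluding remarks}

Our complexes need not be pseudomanifolds, and Theorem~\ref{thm:main} gives no lower bound on $\Delta(d,n)$ itself.
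It does restrict the possible proofs of upper bounds.
A polynomial bound on $\Delta(d,n)$, even one claimed only for $n\ge2^{d^{0.99}}$, must use some property of the dual complex that shellable complexes can lack.

Two questions remain.
The first is whether $\log n_k(d)=\Theta(d)$, which would remove the $o(1)$ from Corollary~\ref{cor:main}~b).
The second is whether shellable spheres can have superpolynomial diameter.

\end{document}
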